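# Subquadratic scanning of DNA with signal models of any fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order tree models of Brejová, Brown and Vinař let each position of a DNA signal depend on up to $k$ other positions, anywhere in the signal. We ask what this freedom costs once the model has been trained. Scoring all windows of a sequence of length $N$ with a signal of length $n$ takes near-linear time if the dependencies are adjacent, while direct evaluation of a general model takes $\Theta(Nn)$ time. We show that for every fixed $k$ there is an $\varepsilon>0$ such that all scores can be computed deterministically in $O(Nn^{1-\varepsilon})$ time, whatever the topology, provided that the log-probabilities are given to $O(\log n)$ bits. For trees, we obtain $O(Nn^{0.986})$. The main algorithm evaluates sums of products of arbitrarily shifted vectors, a task that includes hyperclique counting as a special case. Our bounds are asymptotic, and the general $\varepsilon$ is very small.

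## 1 Introduction

A signal model is trained once, and is then evaluated at every position of a genome. Brejová, Brown and Vinař [6] introduced higher-order tree (HOT) models, in which a position may depend on any $k$ others. They showed that choosing the best topology is an instance of an NP-hard hypergraph problem, and they score a window by multiplying one table entry per position. Here, we study the second task. Can overlapping windows share work when the dependencies are not adjacent?

For position weight matrices (PWMs), they can. The scores of all windows form a sum of convolutions, which the fast Fourier transform computes in near-linear time [13, 19]. The same holds for PWMs of any fixed order, because their dependencies have only a constant number of shapes. A tree on $n$ positions, however, can join pairs at $n-1$ different distances. Each pair of sequence positions is then used by at most one window, and there seems to be nothing to share. Algorithms for motifs with distant dependencies use bit-parallelism and report the matching features one at a time [15]. We know of no earlier worst-case bound polynomially below $Nn$, even for trees.

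Our main result, in Section 3, is that work can be shared for every topology of every fixed order. If the score tables hold $O(\log n)$-bit integers, all windows can be scored exactly in $O(Nn^{1-\varepsilon})$ time, including preprocessing, where $\varepsilon>0$ depends only on the order. A polynomial saving remains even when the number of dependent positions is only a small fixed power of $n$.

In Section 4, we give a different algorithm with the explicit bound $O(Nn^{0.986})$. It applies to trees, and to models of fixed order in which each dependency involves at most two stretches of bounded length. We also show that counting hypercliques is a special case of scanning. Polynomial savings for hypercliques were found only recently [2, 7, 14]. Our main result extends such savings from their highly regular patterns to arbitrary ones.

These results concern growth rates. For a splice site of a dozen bases, direct evaluation remains the right method.

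## 2 Scanning as a correlation problem

A HOT model of length $n$ and order $k$ has one hyperedge $(T_h,h)$ for each position $h\in\{0,\dots,n-1\}$. The tail $T_h$ contains at most $k$ other positions, and the dependencies are acyclic. A table gives the distribution of the base at $h$ for each choice of bases on $T_h$. Such models have also been used for protein binding sites [5].

We replace each probability by its scaled and rounded logarithm. Throughout, we assume that this gives tables $\sigma_h$ of integers of absolute value $n^{O(1)}$. To *scan* a sequence $S_0\dots S_{N-1}$, where $N\ge n$, is to compute

$$\mathrm{score}(i)=\sum_{h}\sigma_h\big(S_{i+h},\,(S_{i+t})_{t\in T_h}\big)\qquad\text{for all } 0\le i\le N-n .$$

Windows of probability zero can be identified by a second scan with 0/1 tables.

We use a word RAM with $O(\log N)$-bit words. The order $k\geq1$ is fixed, and $\tilde O$ hides powers of $\log n$. Hyperedges with empty tails form a PWM, whose contribution takes $\tilde O(N)$ time. Let $Q\le n$ be the number of remaining hyperedges.

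**Connection to correlations.** Let $M=2^\nu$, and index vectors of length $M$ by $\mathbb Z_M$. In the *correlation problem of arity $R$*, we are given vectors $x_1,\dots,x_R$, tuples $a_1,\dots,a_Q\in\mathbb Z_M^R$ and weights $w_1,\dots,w_Q$. We must compute

$$z[i]=\sum_{j=1}^{Q}w_j\prod_{t=1}^{R}x_t[i+a_{j,t}]\qquad\text{for all } i\in\mathbb Z_M. \tag{1}$$

To reduce scanning to this problem, choose any power of two $M$ with $2n\le M=O(n)$. Take the pieces of $S$ of length $M$ that start at multiples of $n$, padding at the end. There are $O(N/n)$ pieces, and the first $n$ windows of a piece do not wrap around.

List the positions of each hyperedge as a tuple of length $k+1$, repeating the head if necessary. For each choice of bases $(c_1,\dots,c_{k+1})$, let $x_t$ indicate the occurrences of $c_t$ in the piece. Let $w_j$ be the matching table entry of the $j$th hyperedge, or zero if a repeated position receives different bases. The scores in the piece are the sum of these $4^{k+1}$ correlations.

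**Note on arithmetic.** We solve (1) in a prime field $\mathbb F=\mathbb F_p$. We assume that $p$ fits in a word and exceeds both $\nu$ and a constant, at least 3, that depends on our fixed parameters. The $O(\log n)$ smallest such primes determine the scores by the Chinese remainder theorem. Hence, if the correlations for one piece and one prime take time $t$, the scan takes

$$\tilde O\big((N/n)(t+n)\big). \tag{2}$$

## 3 Scanning with models of any fixed order

Let $e_i$ be the standard basis vectors, and let $P_c$ be the cyclic shift $e_i\mapsto e_{i+c}$. For a tuple $a$, put $b_t=a_{t+1}-a_t$, where $a_{R+1}=0$. The vector with entries $\prod_t x_t[i+a_t]$ is then

$$P_{b_R}\operatorname{diag}(x_R)\cdots P_{b_2}\operatorname{diag}(x_2)\,P_{b_1}\operatorname{diag}(x_1)\,\mathbf 1. \tag{3}$$

We call $b=(b_1,\dots,b_R)$ a *query*. Direct evaluation carries a vector of length $M$ through (3) for each query.

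We will split each shift into a part of low rank and a sparse part whose support does not depend on the query. If all shifts are replaced by their low-rank parts, we can carry shorter vectors. If some shift is replaced by its sparse part, its two neighbours merge, and we obtain a few problems with fewer shifts.

**Splitting a short shift.** Fix an integer $m\ge1$, and let $q=2^m$ and $L=q^d$, where $d\le\nu$. Write elements of $\mathbb Z_L$ with $d$ digits in base $q$. Let $\oplus$ and $\ominus$ act digit by digit modulo $q$, and let $J_c$ be the permutation matrix $e_i\mapsto e_{c\ominus i}$. A *masked shift* by $c$ is an $L\times L$ matrix that sends each $e_i$ either to $e_{i+c\bmod L}$ or to zero.

**Lemma 1.** *There is a set $\Gamma\subseteq\mathbb Z_L$ of size at most $L^{4/m}$ such that every masked shift can be written as*

$$A+\sum_{\gamma\in\Gamma}J_\gamma\Delta_\gamma ,$$

*where the $\Delta_\gamma$ are diagonal and $A$ has rank at most $2L^{1-2/m^3}$. The decomposition can be computed in $O(L^4)$ time.*

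*Proof.* We first split $J_c$. It is the Kronecker product of $d$ involutions, one for each digit. Each has a basis of eigenvectors with eigenvalues $\pm1$, and the Kronecker products of these eigenvectors form a basis of $\mathbb F^L$. For a vector of this basis, let $\lambda$ be its number of factors with eigenvalue $-1$. Then $J_c$ multiplies it by $(-1)^\lambda$.

Let $g_u$ apply the $u$th involution to digit $u$ and leave the other digits alone. The matrix $\Lambda=\sum_{u}(I-g_u)/2$ multiplies the same basis vector by $\lambda$.

For a uniformly random basis vector, $\lambda$ is a sum of $d$ independent 0/1 variables. Let $\bar\lambda$ be its mean. By Hoeffding's inequality [16],

$$\Pr\big(|\lambda-\bar\lambda|>d/m\big)\le 2\exp(-2d/m^2)\le 2L^{-2/m^3}.$$

Since $p>d$, there is a polynomial $f$ of degree at most $2d/m$ with $f(\lambda)=(-1)^\lambda$ for all integers $\lambda\in[0,d]$ within $d/m$ of $\bar\lambda$. Thus $J_c-f(\Lambda)$ has rank at most $2L^{1-2/m^3}$. Moreover, $f(\Lambda)$ is a linear combination of products of at most $2d/m$ of the $g_u$. Its nonzero entries therefore join indices that differ in at most $2d/m$ digits.

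Now let $Y$ be a masked shift by $c$. The product $J_cJ_0$ sends $e_i$ to $e_{i\oplus c}$, and $(i+c)\bmod L=i\oplus c\oplus\kappa$ for a vector of carries $\kappa\in\{0,1\}^d$. Hence $Y=ZJ_cJ_0$, where $Z[i',i]\neq0$ only if $i'\ominus i\in\{0,1\}^d$. Put

$$A=Z\big(J_c-f(\Lambda)\big)J_0,\qquad B=Zf(\Lambda)J_0 .$$

Then $Y=A+B$, and $A$ has the required rank.

Let $\Gamma$ consist of all $\kappa\oplus y$, where $\kappa\in\{0,1\}^d$ and $y$ has at most $2d/m$ nonzero digits. This set does not depend on $Y$, and

$$|\Gamma|\le 2^d\cdot2^dq^{2d/m}=16^d=L^{4/m}.$$

We have $B[i',i]\neq0$ only if $i'\oplus i\in\Gamma$. Collecting the entries with $i'\oplus i=\gamma$ gives $J_\gamma\Delta_\gamma$. The whole computation uses $O(d)$ products of $L\times L$ matrices. □

**Splitting a long shift.** Divide the $\nu$ bits of an index into $D$ equal blocks, and put $L=M^{1/D}$, so that $\mathbb F^M=(\mathbb F^L)^{\otimes D}$. The number $D$ will be a large constant. The *$s$th type* $\tau_s$ of a query $b$ is the list of the $s$th blocks of $b_1,\dots,b_R$. It takes $L^R$ values.

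A *$D$-local family* assigns to each query a matrix

$$G(b)=g_1(\tau_1)\otimes\cdots\otimes g_D(\tau_D),$$

and is given by $D$ tables of $L\times L$ matrices. We need two special kinds of family.

- A family is *$\rho$-narrow* if, for some block $s$, all the matrices $g_s(\tau)$ have rank at most $\rho$.
- A family is *monomial* if every $g_s(\tau)$ has the form $\pi_s\Delta_s(\tau)$, where $\Delta_s(\tau)$ is diagonal and the permutation matrix $\pi_s$ does not depend on $\tau$.

If $D'$ divides $D$, then merging blocks turns a monomial $D$-local family into a monomial $D'$-local family. When $D'>R$, the new tables can be written down in $O(M)$ time.

**Lemma 2.** *Suppose that $m$ divides $\nu/D$, and let $\rho=\min(L,\lfloor 2L^{1-2/m^3}\rfloor)$. For each $t$, we can write $P_{b_t}=\mathbf A(b)+\mathbf B(b)$, where $\mathbf A$ is a sum of at most $D2^D$ $\rho$-narrow families and $\mathbf B$ is a sum of at most $2^DM^{4/m}$ monomial families, all $D$-local.*

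*Proof.* Let $c_1,\dots,c_D$ be the blocks of $b_t$, starting with the least significant. Fix $\kappa\in\{0,1\}^D$, and put $\kappa_0=0$. Let $Y_s$ send $e_y$ to $e_{y+c_s+\kappa_{s-1}-\kappa_sL}$ if this index lies in $[0,L)$, and to zero otherwise. This is a masked shift, and it depends on $b$ only through $\tau_s$.

Every addition has exactly one pattern of carries between blocks. So $P_{b_t}$ is the sum of $Y_1\otimes\cdots\otimes Y_D$ over all $\kappa$. Write $Y_s=A_s+B_s$ as in Lemma 1. Then

$$\bigotimes_sY_s=\bigotimes_sB_s+\sum_{s=1}^DB_1\otimes\cdots\otimes B_{s-1}\otimes A_s\otimes Y_{s+1}\otimes\cdots\otimes Y_D .$$

Each term of the last sum is $\rho$-narrow. Choosing one $\gamma\in\Gamma$ in each block expands $\bigotimes_sB_s$ into $|\Gamma|^D\le M^{4/m}$ monomial families. □

**Evaluating the low-rank terms.** Shorter vectors do not help by themselves, since a diagonal matrix becomes dense when it is compressed. However, many queries need the same dense matrix, so we can use fast matrix multiplication.

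Let $\omega(1,1,K)$ be the exponent of multiplying a $\mu\times\mu$ matrix by a $\mu\times\mu^K$ matrix over the rationals. Lotti and Romani [18] proved that $\omega(1,1,K)-K\to1$ as $K\to\infty$. Consequently, for every $\theta>0$ there is an integer $K=K(\theta)$ such that a $\mu\times\mu$ matrix can be applied to $Q'$ vectors in time

$$O\big(\mu^{1+\theta}(Q'+\mu^K)\big). \tag{4}$$

To obtain (4), take the vectors in batches of $\mu^K$ and apply one fixed bilinear algorithm recursively. That algorithm has rational coefficients, so it works modulo every sufficiently large prime.

**Lemma 3.** *Fix $r$, $R$, $D$ and $0<\theta\le1$, and let $K=K(\theta)$. Let $F_0,\dots,F_r$ be $\rho$-narrow $D$-local families, where $1\le\rho\le L$, and let $X_0,\dots,X_r$ be diagonal matrices. Any weighted sum of the vectors*

$$X_rF_r(b)\cdots X_1F_1(b)\,X_0F_0(b)\,e_0$$

*over $Q$ queries can be computed in $O\big(QM\rho L^{2\theta-1}+ML^{2R+2K+6}\big)$ time.*

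*Proof.* Let $s_u$ be the narrow block of $F_u$. Factor each matrix in its table into an $L\times\rho$ matrix and a $\rho\times L$ matrix. This gives $F_u=U_uG_uV_u$, where $V_u$ compresses block $s_u$ to dimension $\rho$, the matrix $G_u$ applies the other $D-1$ factors, and $U_u$ expands block $s_u$ again. The vector in the statement equals $X_rU_r\,y(b)$, where

$$y(b)=G_r\,(V_rX_{r-1}U_{r-1})\,G_{r-1}\cdots(V_1X_0U_0)\,G_0\,V_0e_0 .$$

All intermediate vectors in this product have length $M'=M\rho/L$. We write down $V_0e_0$ for every query, and advance all queries together through a constant number of steps. A step applies either one factor of some $G_u$ or one of the bracketed matrices.

A factor of $G_u$ acts on one block. Since $X_{u-1}$ is diagonal, the matrix $V_uX_{u-1}U_{u-1}$ preserves the index in every block other than $s_{u-1}$ and $s_u$. So, after a fixed reordering of rows and columns, every step is a direct sum of square matrices of a common size $\mu\in\{L,\rho,\rho L\}$. In particular, $\mu\le L^2$.

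A step depends on at most two types of the query, so it has at most $L^{2R}$ variants. We can write down all variants in $O(ML^{2R+6})$ time. We then group the queries by variant, and use (4) for each group and each of the $M'/\mu$ summands. The step takes time

$$O\big(M'L^{2\theta}(Q+L^{2R+2K})\big).$$

Finally, group the queries by their type in block $s_r$, and add up the weighted vectors $y(b)$ within each group. Apply $U_r$ once per group, add the results, and multiply by $X_r$. This takes $O(QM'+ML^{R+1})$ time. □

**Removing the shifts one at a time.** We can now solve the correlation problem.

**Theorem 1.** *For every integer $R\ge1$ and every $0<\eta\le1$, there are an integer $D$ and an $\varepsilon>0$ with the following property. If $D^2$ divides $\log_2M$, the correlation problem of arity $R$ over $\mathbb F$ can be solved in $O(QM^{1-\varepsilon}+M^{1+\eta})$ time.*

*Proof.* A *link* is a product $XC(b)$, where $X$ is a diagonal matrix independent of the query and $C$ is a monomial $D$-local family. A product of two links is a link. Indeed, if $\pi$ is the permutation matrix underlying $C$, then

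$$XC(b)\,X'C'(b)=(X\pi X'\pi^{-1})\,C(b)C'(b).$$

The first factor is diagonal and independent of $b$, and $CC'$ is monomial. If $D>R$, the new link can be computed in $O(M)$ time.

A *chain with $r$ shifts* is a product

$$W(b)=E_r(b)\,P_{b_{t_r}}\,E_{r-1}(b)\cdots E_1(b)\,P_{b_{t_1}}\,E_0(b),$$

where the $E_u=X_uC_u$ are links and the indices $t_u$ are fixed. For any $D$, expression (3) is $W(b)\mathbf 1$ for a chain with $R$ shifts. It therefore suffices to prove the following by induction on $r$.

> For every $0<\eta\le1$ there are $D>R$ and $\varepsilon>0$ such that, if $D^2$ divides $\nu$ and $W$ is a chain with $D$-local links and at most $r$ shifts, any weighted sum of $W(b)\mathbf 1$ over $Q$ queries can be computed in $O(QM^{1-\varepsilon}+M^{1+\eta})$ time.

For $r=0$, take $D>R/\eta$. Each vector $C_0(b)\mathbf 1$ is a Kronecker product of $D$ vectors of length $L$. Group the queries by $\tau_1$. Within each group, add up the weighted products of the last $D-1$ vectors, and only then take the Kronecker product with the common first vector. Add the results and multiply by $X_0$. This takes $O(QM/L+ML^R)$ time, so $\varepsilon=1/D$ works.

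For $r\ge1$, let $D'$ and $\varepsilon'$ be the constants for $r-1$ and $\eta/2$. Choose the remaining constants in this order:

1. an integer $m$ with $4r/m\le\min(\varepsilon',\eta)/2$;
2. $\theta=1/(2m^3)$ and $K=K(\theta)$;
3. a multiple $D$ of $mD'$ with $D\ge(2R+2K+6)/\eta$.

If $D^2$ divides $\nu$, then $m$ divides $\nu/D$ and $D'^2$ divides $\nu$. Chains with fewer than $r$ shifts are covered by the induction hypothesis, after merging blocks. Suppose then that $W$ has exactly $r$ shifts, and split each of them by Lemma 2.

Let $W_{\mathbf A}$ be the result of replacing every shift by its part $\mathbf A$. For $I\subseteq\{1,\dots,r\}$, let $W_I$ be the result of replacing the shifts in $I$ by their parts $\mathbf B$ and leaving the others unchanged. Expanding $\mathbf A=P-\mathbf B$ gives

$$W=W_{\mathbf A}-\sum_{I\neq\emptyset}(-1)^{|I|}\,W_I .$$

Consider $W_I$ for nonempty $I$. Expand each $\mathbf B$ into monomial families. Each such family is a link, and merges with the links on either side of it. So $W_I$ is a sum of $O(M^{4r/m})$ chains with fewer than $r$ shifts. The exponent $4r/m$ does not depend on $D$, which affects only the constant factor. Each chain can be built and made $D'$-local in $O(M)$ time. By induction, the total time for these terms is

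$$O\big(M^{4r/m}(QM^{1-\varepsilon'}+M^{1+\eta/2})\big)=O\big(QM^{1-\varepsilon'/2}+M^{1+\eta}\big).$$

Now consider $W_{\mathbf A}$. It is a sum of a constant number of products in which every shift has become a $\rho$-narrow family. For $u\ge1$, multiplying the $u$th such family on the left by $C_u$ gives a $\rho$-narrow family $F_u$. Also, $C_0\mathbf 1=F_0e_0$ for the family $F_0=C_0\mathbf 1e_0^{\mathsf T}$, whose factors all have rank at most one. Thus Lemma 3 applies. Since $\rho\le2L^{1-2/m^3}$ and $2\theta=1/m^3$, it takes time

$$O\big(QML^{-1/m^3}+ML^{2R+2K+6}\big)=O\big(QM^{1-1/(m^3D)}+M^{1+\eta}\big).$$

This also covers building the tables, which uses Lemma 1 for $O(L)$ masked shifts and $O(L^R)$ further products of $L\times L$ matrices. We may take $\varepsilon=\min(\varepsilon'/2,\,1/(m^3D))$. □

**Theorem 2.** *For every fixed $k$ and $0<\eta\le1$, there is an $\varepsilon>0$ such that the following holds. Given any HOT model of order $k$ and length $n$, with $O(\log n)$-bit integer scores and $Q$ nonempty tails, a sequence of length $N\geq n$ can be scanned deterministically in time*

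$$O\big(N(Qn^{-\varepsilon}+n^{\eta})\big).$$

*In particular, it can be scanned in $O(Nn^{1-\varepsilon_k})$ time, where $\varepsilon_k>0$ depends only on $k$.*

*Proof.* Apply Theorem 1 with $R=k+1$ and $\eta/2$. Let $M$ be the smallest power of $2^{D^2}$ that is at least $2n$, so that $M=O(n)$. The first bound follows from (2), after halving $\varepsilon$ to absorb logarithmic factors. For the second, take $\eta=1/2$ and use $Q\le n$. □

**Note on matrix rigidity.** Writing a matrix as a low-rank matrix plus a sparse one is the subject of matrix rigidity. The interpolation in Lemma 1 is the idea that Alman and Williams [4] used for Hadamard matrices. Alman [1] and Kivva [17] treated general Kronecker products, and Dvir and Liu [11] treated circulant and Toeplitz matrices, with a subpolynomial saving in rank. Carry vectors are also used to pass from integers to digitwise addition in [20]. We proved the decomposition here because the induction needs a support common to all shifts, and Lemma 3 needs the loss of rank to occur inside one short block. Our contribution is the use of these two properties to evaluate (1) for arbitrary offsets and any fixed arity.

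## 4 Special topologies

The saving in Theorem 2 shrinks very rapidly with the order. We first show that simple topologies admit an explicit exponent, with no fast matrix multiplication. We then show that regular topologies already contain well-studied counting problems.

### 4.1 Trees and dependencies between two stretches

Let $\alpha=\log_27-\frac37\log_23-\frac87<0.986$ be the binary entropy of $3/7$. The number $\beta$ of $\nu$-bit strings with at most $3\nu/7$ ones satisfies $\beta\le M^\alpha$. The weight argument in the next proof follows Croot, Lev and Pach [8], as applied to rigidity by Dvir and Edelman [10].

**Lemma 4.** *Let $x\in\mathbb F^M$ and $H[i,a]=x[i+a]$. In $\tilde O(M^{1+\alpha})$ time, we can write*

$$H=B+\sum_{l=1}^{4\beta}f_l\,g_l^{\mathsf T},$$

*where the $f_l$ and $g_l$ are vectors, and $B[i,a]=0$ unless $i$ and $a$ differ in at most $3\nu/7$ bits.*

*Proof.* Let $\mathcal S$ be the three-dimensional space of symmetric $2\times2$ matrices. The entry $H[i,a]$ depends only on the $\nu$ sums of corresponding bits of $i$ and $a$, so $H\in\mathcal S^{\otimes\nu}$. We store elements of this space by their $3^\nu\le M^{1+\alpha}$ coordinates. The Kronecker power of a linear map on $\mathcal S$ can be applied in $O(\nu3^\nu)$ time, one factor at a time.

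For $c=1,2$, put $u_c=(1,c)^{\mathsf T}$ and $v_c=(1,-c)^{\mathsf T}$, and let

$$\Phi=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z_c=\frac{u_cv_c^{\mathsf T}+v_cu_c^{\mathsf T}}2=\begin{pmatrix}1&0\\0&-c^2\end{pmatrix}.$$

Since $p>3$, the matrices $\Phi,Z_1,Z_2$ form a basis of $\mathcal S$. Call their $\nu$-fold Kronecker products *words*. The *level* of a word is its number of factors $\Phi$. A word of level $t$ is supported on pairs that differ in exactly $t$ bits. It contains at least $(\nu-t)/2$ copies of $Z_c$ for some $c$, and we assign it to one such $c$.

Let $\varphi_c$ be the linear map on $\mathcal S$ that fixes the diagonal matrices and sends $\Phi$ to

$$u_cu_c^{\mathsf T}/c=\Phi+\operatorname{diag}(1/c,c).$$

Then $\varphi_c^{\otimes\nu}$ changes a word only by adding words of lower level.

Start with $B=H$ and $G_1=G_2=0$, and go through the levels $t>3\nu/7$ in decreasing order. For each $c$, take the part of $B$ made of words of level $t$ assigned to $c$. Apply $\varphi_c^{\otimes\nu}$ to it, subtract the result from $B$, and add it to $G_c$. This clears level $t$ and leaves higher levels empty. At the end, $H=B+G_1+G_2$, and $B$ has the required support.

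Now expand $G_c$ into matrices $yy'^{\mathsf T}$, where $y$ and $y'$ are Kronecker products of copies of $u_c$ and $v_c$. A factor $\varphi_c(\Phi)$ contributes no copy of $v_c$, a factor $Z_c$ contributes one, and any other factor contributes at most two. Hence $y$ and $y'$ together contain at most $3(\nu-t)/2<6\nu/7$ copies of $v_c$, and one of them contains fewer than $3\nu/7$.

In other words, if $U=(u_c\ v_c)^{\otimes\nu}$, then $U^{-1}G_c(U^{-1})^{\mathsf T}$ is supported on the union of $\beta$ rows and $\beta$ columns. We obtain this matrix by applying one more Kronecker power on $\mathcal S^{\otimes\nu}$, and read it off as a sum of $2\beta$ matrices of rank at most one. Multiplying each of their factors by $U$ takes $O(\nu M)$ time. □

**Theorem 3.** *Fix $k\ge1$. Consider a HOT model of order $k$ with $O(\log n)$-bit integer scores, in which every set $T_h\cup\{h\}$ is covered by two intervals of length $\ell$. A sequence of length $N\geq n$ can be scanned deterministically in $O(\ell^{k-1}Nn^{0.986})$ time. In particular, every tree model can be scanned in $O(Nn^{0.986})$ time.*

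*Proof.* Divide each hyperedge with a nonempty tail into two nonempty parts, each within an interval of length $\ell$. Up to translating the parts separately, there are $O(\ell^{k-1})$ pairs of shapes. Fix one pair and a choice of bases on it. Let $x$ and $y$ indicate where the two resulting patterns start in a piece of the sequence. The contribution to the scores is a correlation of arity two, with at most $n$ pairs of offsets $(a_j,a'_j)$. By Lemma 4,

$$\sum_jw_j\,x[i+a_j]\,y[i+a'_j]=\sum_jw_j\,B[i,a_j]\,y[i+a'_j]+\sum_{l=1}^{4\beta}f_l[i]\sum_jw_j\,g_l[a_j]\,y[i+a'_j].$$

In the first sum on the right, each $j$ contributes to at most $\beta$ values of $i$. In the second, the inner sum for each $l$ is one cyclic convolution. The total time is $\tilde O(M^{1+\alpha})$, and (2) gives the theorem. Trees have $k=\ell=1$. □

The second-order donor model reported in [6] has this form, since each of its positions has at most one distant parent.

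### 4.2 Scanning counts hypercliques

In a $(k+1)$-uniform hypergraph, call a set of $k+2$ vertices a *hyperclique* if all its subsets of size $k+1$ are edges. For $k=1$, hypercliques are triangles.

**Theorem 4.** *Fix $k\ge1$. Counting hypercliques in a $(k+1)$-uniform hypergraph on $v$ vertices reduces, in $O(v^{k+1})$ time, to one scan with a HOT model of order $k$, where $n,N=\Theta(v^{k+1})$ and $Q=v$.*

*Proof.* Identify the vertices with $\mathbb Z_v$. For $c\in\mathbb Z_v^{k+1}$, let $f_t(c)=1$ if replacing $c_t$ by $c_1+\dots+c_{k+1}$ turns $c$ into an edge, and let $f_t(c)=0$ otherwise. An edge $c$ forms a hyperclique with the vertex $c_1+\dots+c_{k+1}+j$ exactly when $f_t(c+je_t)=1$ for all $t=1,\dots,k+1$.

Put $n_0=(2v)^{k+1}$, and encode a vector $g\in\{0,\dots,2v-1\}^{k+1}$ as $\langle g\rangle=\sum_tg_t(2v)^{t-1}$. The sequence has length $(k+2)n_0$. It has the base A at position $(t-1)n_0+\langle g\rangle$ whenever $f_t(g\bmod v)=1$, and C everywhere else.

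The model has length $n=(k+1)n_0$. For each $0\le j<v$, it has a hyperedge on the positions $(t-1)n_0+\langle je_t\rangle$, for $t=1,\dots,k+1$. The position with $t=1$ is the head. All other positions have empty tails and uniform distributions. The heads are distinct and occur in no tail, so the model is acyclic.

A head is uniform unless its whole tail reads A. In that case, it gives A, C, G and T the probabilities $\frac12,\frac14,\frac18,\frac18$. For $c\in\{0,\dots,v-1\}^{k+1}$, the base-two logarithm of the probability of the window starting at $\langle c\rangle$ is then

$$-2n+\sum_{j}\prod_tf_t(c+je_t).$$

The scan therefore gives the number of hypercliques through every edge. □

It follows that scanning trees as quickly as PWMs would count triangles in $v^{2+o(1)}$ time, which is not known to be possible. In the other direction, Theorem 2 with $\eta=1/(2k+2)$ counts hypercliques in $O(v^{k+2-\delta})$ time, for some $\delta>0$ depending on $k$.

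**Note on recent algorithms.** Until recently, exhaustive search was conjectured to be essentially optimal for hypercliques with $k\ge2$, and for arithmetic progressions with at least four terms [9]. After Alman and Vassilevska Williams [3] gave faster algorithms for 3SUM and shortest paths, the hyperclique hypothesis was refuted by Fischer [14], by Alman, Li, Pant, Pratt and Williams [2], and, for 3-uniform hypergraphs, by Chan, Itakura, Ma and Yu [7]. Fischer also treats arithmetic progressions. The polynomial saving for hypercliques is due to these authors, and we do not claim a better exponent for it. In these problems, the positions that are read are linear functions of the summation variables, as in the proof of Theorem 4. The offsets of a trained model need not satisfy any such relations, and Theorem 1 assumes none.

## 5 Conclusions

We have shown that non-adjacent dependencies do not force a scanner to evaluate each window separately. For every fixed order and logarithmic precision, the time per window is polynomially smaller than the length of the signal, however the dependencies are arranged. For trees, it is $O(n^{0.986})$. The algorithms do not use acyclicity, so they also apply to other scores that are sums of $O(n)$ terms, each involving a bounded number of positions.

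**Future work.** First, our general saving is tiny. Can all second-order models be scanned with an exponent close to that of Theorem 3? Can $\varepsilon$ be chosen independently of the order?

Second, the best exponent for trees is unknown, even for the path topologies of Ellrott et al. [12].

Finally, we have not implemented these algorithms. It would be interesting to know whether any version of them helps for the longest models in use, such as those of protein domains or structured RNAs.
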